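# Nearly Tight Bounds on Benders Subproblem Calls for the Maximum Mortality Rate Clique Problem

Claude

*Autonomous unpublished manuscript*

The maximum mortality rate clique problem seeks the most lethal clique of a comorbidity graph among those shared by at least $\ell$ patients. Decomposition methods keep the patient records out of the master problem and consult them through a subproblem. We bound the worst-case number of subproblem calls when the master may ask about any set of diseases and draw any valid inference from the answers. Suppose there are at most $n$ diseases and $N$ patients. If the subproblem reports feasibility and the mortality rate, then $\Omega(2^n/\sqrt n)$ calls are needed, even with $O(n^3)$ patients and a monotone rate. If it reports the numerator and denominator of a feasible set separately, then $N^{\Theta(\min\{\ell,\log n\})}$ calls are necessary and sufficient, for $3\le\ell\le N/2$ and $\log^2N\le n\le N$. If feasibility tests are also free, the worst case over all $n\le N$ and all $\ell$ lies between $N^{\Omega(\sqrt{\log N})}$ and $N^{O(\sqrt{\log N\log\log N})}$. This improves the bound $N^{O(\log N)}$ given by the theory of non-derivable itemsets. All our bounds concern the number of calls, not running time.

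*Keywords*: Comorbidity graph; Logic-based Benders decomposition; Information complexity; Frequent itemsets

## 1. Introduction

Electronic health records (EHRs) make it possible to search large populations for combinations of diseases that carry a high risk of death. Vaghfi Mohebbi et al. (2025) formalized this search as the maximum mortality rate clique problem (MMRCP). Its integer programming formulations have variables for every patient and scale poorly. Vaghfi Mohebbi et al. (2026) therefore developed a logic-based Benders decomposition (LBBD). Its master problem selects diseases, and its subproblem checks the selection against the records (see Hooker 2019 for the general method).

That algorithm generates tens of thousands of cuts on their larger instances. Its authors attribute the weakness of the optimality cuts to the non-monotone objective, and they regard the feasibility cuts as much stronger. This raises a basic question: how many subproblem calls would the best possible decomposition need? The question also arises when an analyst has no access to individual records and can only submit counting queries, with small cohorts suppressed (Denning et al. 1979).

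Such questions belong to information complexity, which Basu et al. (2025) study for mixed-integer convex programs. The results closest to ours come from itemset mining and learning theory. With yes/no frequency tests, identifying all frequent sets requires testing their whole border (Gunopulos et al. 2003), and exponential lower bounds of this kind go back to Angluin (1988). If counts are never suppressed, $O(nN)$ queries reconstruct the database (Chakrabarty and Huang 2015). A Benders subproblem lies between these extremes, because it returns a value only at feasible points.

For this intermediate case, the best general bound we know is $n^{O(\log N)}$. It follows from the theorem of Calders and Goethals (2002) that the support of a set of more than $\log N+1$ items can be derived from the supports of its subsets. Kahn et al. (1996) proved a closely related result. Tatti (2006) studies the computational cost of such deductions.

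### 1.1. Our Contributions

Table 1 summarizes our results. The lower bounds hold for randomized methods and for every way of deriving cuts from the answers.

**Table 1. Worst-Case Number of Subproblem Calls**

| Subproblem returns | Calls needed | Range |
|---|---|---|
| Feasibility and rate | Between $\Omega(2^n/\sqrt n)$ and $2^n$ | $N=4n^3$, worst $\ell$ |
| Feasibility and both counts | $N^{\Theta(\min\{\ell,\log n\})}$ | $3\le\ell\le N/2$, $\log^2N\le n\le N$ |
| Both counts, with feasibility tests free | Between $N^{\Omega(\sqrt{\log N})}$ and $N^{O(\sqrt{\log N\log\log N})}$ | Worst $n\le N$ and $\ell$ |

The first row shows that no cuts derived from the information used by the pure LBBD algorithm avoid nearly complete enumeration in the worst case. The second shows that returning two integers instead of their ratio removes this exponential barrier.

The third row is our main result. It isolates the cost of learning the objective, and shows that this cost is superpolynomial but far below the total. Thus, in the worst case, it is feasibility that accounts for almost all necessary calls. The upper bound goes beyond inclusion–exclusion by using the positive semidefiniteness of overlap counts. The lower bound hides a low-degree polynomial in the patient records.

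Section 2 defines the model. Sections 3, 4, and 5 treat the three rows of Table 1, and Section 6 discusses limitations and open questions.

## 2. Problem Statement

Let $V$ be a set of $n$ diseases and $P$ a set of at most $N$ patients, with $\widetilde P\subseteq P$ the expired patients. Patient $i$ has a *record* $D_i\subseteq V$, which may be empty. For $C\subseteq V$, put
$$\operatorname{den}(C)=\{i\in P: C\subseteq D_i\},\qquad d(C)=|\operatorname{den}(C)|,\qquad e(C)=|\operatorname{den}(C)\cap\widetilde P|.$$
Given a positive integer $\ell$, the set $C$ is *frequent* if $d(C)\ge\ell$. Its *mortality rate* is then $\mu(C)=e(C)/d(C)$. The comorbidity graph $G$ joins $u$ and $v$ when the Ochiai coefficient $d(\{u,v\})/\sqrt{d(\{u\})d(\{v\})}$ is at least a threshold $\Delta$. The MMRCP asks for a non-empty frequent clique of $G$ with maximum mortality rate. We assume that a non-empty frequent clique exists. Logarithms have base two.

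**Definition 1.** A *feasibility test* on $C\subseteq V$ reports whether $C$ is frequent. A *rate call* does the same and, if $C$ is frequent, also returns the number $\mu(C)$. A *count call* returns the pair $(e(C),d(C))$ in place of $\mu(C)$.

**Definition 2.** A *decomposition method* knows $V$, $G$, $\ell$, and $N$. It makes calls adaptively, with unrestricted computation between them, and must output an optimal clique with probability at least $2/3$.

The pure LBBD algorithm of Vaghfi Mohebbi et al. (2026) uses rate calls, together with the counts of vertices and edges for its root relaxation. Their branch-and-bound and hybrid algorithms can be implemented with count calls.

All our algorithms are deterministic. In our lower-bound theorems every Ochiai coefficient is at least $1/6$. Hence $G$ is complete whenever $\Delta\le1/6$, which includes the value $0.1191$ used in that study. These theorems rest on the following standard argument.

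**Lemma 1.** *Consider $K$ instances, indexed by keys, that share $V,G,\ell,N$ and all information supplied for free. Suppose that each set $C$ receives one default answer in all but at most one instance, and is optimal in at most one instance. Then every decomposition method needs at least $2K/3-1$ calls.*

*Proof.* Fix the random bits of a method that makes at most $r$ calls, and run it with the default answers. At most $r$ instances depart from this run. On the others the output is the same, so it is correct for at most one of them. The success probability on a uniformly random key is therefore at most $(r+1)/K$. □

We also use the parity construction of Naor and Shamir (1995). Given a non-empty finite set $I$, call $J\subseteq I$ an *even mask* or an *odd mask* according to the parity of $|I\setminus J|$. Masks have the following property.

**(M)** Every proper subset of $I$ lies in equally many even and odd masks. The set $I$ itself lies in one even mask and in no odd mask.

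## 3. Complexity with Rate Calls

**Theorem 1.** *For $n\ge8$, every decomposition method needs $\Omega(2^n/\sqrt n)$ rate calls on some instance with $n$ diseases and at most $4n^3$ patients. This holds even if the counts of all sets of size at most two are free and $\mu$ is increasing on frequent sets.*

*Proof.* Let $V$ consist of a set $U$ of $m=n-3$ diseases and three more diseases, called *gates*. A key is a set $S\subseteq U$ of size $k=\lfloor m/2\rfloor$. Form two lists of subsets of $V$.

- The first list contains $V$ once, $V\setminus\{u\}$ once for each $u\in U$, and $m+1$ copies of $V\setminus\{g\}$ for each gate $g$.
- For each $u\in U$, the second list contains $m+1$ copies of $V\setminus\{u\}$ and four sets $(U\setminus\{u\})\cup J$. Here $J$ ranges over the even masks of the gates if $u\notin S$, and over the odd masks if $u\in S$.

The lists have lengths $4(m+1)$ and $m(m+5)$. Create one patient for each pair of entries, one from each list, whose record is their intersection. The patient is expired exactly when the first entry is $V$.

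Let $x(C)$ and $y(C)$ count the entries of the two lists that contain $C$. Then $d(C)=x(C)y(C)$ and $e(C)=y(C)$. If $C$ has $c$ members in $U$ and omits $j$ gates, then
$$x(C)=1+(m-c)+(m+1)j.$$
Thus $\mu(C)=1/x(C)$ is increasing and does not depend on $S$. For $|C|=2$ we have $x(C)\ge2(m+1)$ and $y(C)\ge(m+1)(m-2)$. So every pair of diseases occurs in at least one sixth of the patients, and its Ochiai coefficient is at least $1/6$.

If $j\ge1$, then $y(C)$ is independent of $S$ by (M). This covers all sets of size at most two. If $j=0$, then
$$y(C)=(m+1)(m-c)+|U\setminus(S\cup C)|.$$

Set $\ell=(m-k+1)(m+2)(m-k)$ and consider $j=0$. If $c<k$, then $x(C)>m-k+1$ and $y(C)\ge(m+1)(m-k+1)\ge(m+2)(m-k)$, so $C$ is frequent. If $c\ge k$, then $x(C)\le m-k+1$ and $y(C)\le(m+2)(m-k)$, with equality in both exactly when $C\cap U=S$.

The union of $S$ and the gates is therefore the only set whose answer departs from a default common to all keys. It is also the unique optimum, since every other frequent set has a larger value of $x$. Lemma 1 applies with $K=\binom mk$. □

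## 4. Complexity with Count Calls

We first recall the fact behind the bound of Calders and Goethals (2002).

**Lemma 2.** *Let $F(C)=\sum_{r=1}^R w_r\mathbf 1[C\subseteq X_r]$, with real weights $w_r$. If $F(C)\ne0$ and $F$ vanishes on all proper subsets of $C$, then $|C|\le\log R$.*

*Proof.* Let $Y\subseteq C$. By inclusion–exclusion, the terms with $X_r\cap C=Y$ have total weight
$$\sum_{Y\subseteq Z\subseteq C}(-1)^{|Z\setminus Y|}F(Z)=\pm F(C)\ne0.$$
So each of the $2^{|C|}$ choices of $Y$ accounts for at least one term. □

**Lemma 3.** *Consider two instances with the same $V$ and $\ell$ and at most $N$ patients each. If their answers to a count call on $C$ differ, then their answers differ on some subset of $C$ of size at most $\log(2N)$.*

*Proof.* We may take $C$ to be inclusion-minimal. It is frequent in at least one instance. Its proper subsets are therefore frequent in both, with equal counts. On $C$ itself, either $d$ or $e$ differs. Apply Lemma 2 to that difference, which has at most $2N$ terms. □

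Part (a) of the next theorem is the known consequence of this lemma. Part (b) removes the suppression of small cohorts by passing to groups of $\ell$ patients.

**Theorem 2.** *The MMRCP can be solved with (a) at most $(n+1)^{\log(2N)}$ count calls, and also with (b) at most $1+n\binom N\ell$ count calls.*

*Proof.* For (a), call every clique of size at most $\log(2N)$. By Lemma 3, all instances consistent with the answers have the same frequent cliques and mortality rates. Solve any one of them.

For (b), let $T$ range over the $\ell$-element subsets of $P$ and put $D_T=\bigcap_{i\in T}D_i$. Define
$$g(C)=\sum_T\mathbf 1[C\subseteq D_T],\qquad g^+(C)=\sum_T|T\cap\widetilde P|\,\mathbf 1[C\subseteq D_T].$$
Both vanish if $C$ is not frequent. Otherwise,
$$g(C)=\binom{d(C)}\ell,\qquad g^+(C)=e(C)\binom{d(C)-1}{\ell-1}.$$
A count call thus reveals both values on every set. Moreover, $C$ is frequent exactly when $g(C)>0$, and then $\mu(C)=g^+(C)/(\ell g(C))$.

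We recover $g$ and $g^+$ one disease at a time, following Chakrabarty and Huang (2015). Write $V=\{1,\dots,n\}$. Let $w_j(X)$ be the sum of the vectors $(1,|T\cap\widetilde P|)$ over all $T$ with $D_T\cap\{1,\dots,j\}=X$. The support $\mathcal S_j$ of $w_j$ has at most $\binom N\ell$ members. A call on $\varnothing$ gives $w_0$.

Given $w_j$, call $X\cup\{j+1\}$ for each $X\in\mathcal S_j$. The answers satisfy
$$(g,g^+)(X\cup\{j+1\})=\sum_{X'\in\mathcal S_j,\;X'\supseteq X}w_{j+1}(X'\cup\{j+1\}).$$
This system is triangular with unit diagonal, so it determines the terms on the right. The remaining values are $w_{j+1}(X)=w_j(X)-w_{j+1}(X\cup\{j+1\})$. Finally, $w_n$ determines $g$ and $g^+$ everywhere. □

A single construction nearly matches both bounds.

**Theorem 3.** *Let $a,h,m$ be positive integers with $3\le h\le\ell$, and let $b=ah$. Every decomposition method needs at least $2m^b/3-1$ count calls on some instance with $bm$ diseases and $hm^a2^b+\ell-h$ patients.*

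*Proof.* Split the diseases into $b$ groups of size $m$, and split the groups into $h$ blocks of $a$ groups. A key $S$ selects one disease from each group.

A *template* is specified by a block and a selection $\tau$ of one disease from each group in that block. It consists of $\tau$ and all diseases outside the block. There are $hm^a$ templates. Applying a mask $J$ of the groups to a template retains only its diseases in the groups of $J$.

For each template, create a surviving patient for every odd mask. Create an expired patient for every even mask if $\tau\subseteq S$, and for every odd mask otherwise. This gives $N_0=hm^a2^b$ patients. Add $\ell-h$ expired patients who have all diseases.

Suppose $C$ misses some group. By (M), its counts are independent of $S$, and half of the template patients in $\operatorname{den}(C)$ survive. If $C$ is frequent, there are at least $h$ template patients in $\operatorname{den}(C)$, so $\mu(C)<1$.

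Suppose instead that $C$ meets every group. Then only the full mask contributes. Hence $d(C)$ equals $\ell-h$ plus the number of blocks on which $C$ coincides with $S$. So $C$ is frequent only when $C=S$, and $\mu(S)=1$.

It remains to check the graph. Since $b\ge3$, a mask of fixed parity contains one given group with probability $1/2$ and two given groups with probability $1/4$. Any two diseases lie in at least a fraction $(h-2)/h\ge1/3$ of the templates. Each Ochiai coefficient is therefore at least
$$\frac{N_0/12+\ell-h}{N_0/2+\ell-h}\ge\frac16.$$
Lemma 1 applies with $K=m^b$. □

**Corollary 1.** *Let $N$ be sufficiently large, $3\le\ell\le N/2$, and $\log^2N\le n\le N$. For instances with at most $n$ diseases and $N$ patients, $N^{\Theta(\min\{\ell,\log n\})}$ count calls are necessary and sufficient. If, in addition, $\ell$ is fixed and $n=N^{o(1)}$, the number is $N^{\ell\pm o(1)}$.*

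*Proof.* Theorem 2 gives the upper bounds. For the first lower bound, take
$$h=\min\{\ell,\lfloor(\log n)/8\rfloor\},\qquad m=2^h,\qquad a=\lfloor(\log N)/(4h)\rfloor.$$
Then $h\ge3$ and $(\log N)/8\le b\le(\log N)/4$. Theorem 3 uses $bm\le n$ diseases and at most $h\sqrt N+N/2\le N$ patients, and $m^b\ge N^{h/8}$.

For the second, take $h=\ell$, $m=\lfloor\sqrt n\rfloor$, and $a=\lfloor\log(N/\ell)/(\ell+\log m)\rfloor$. Both size limits hold, and $m^b=N^{\ell-o(1)}$. □

## 5. Complexity of Learning the Objective

In both constructions above, the hard task is to find one frequent set among many infrequent ones. We now make feasibility tests free and charge only for evaluating the objective, which is the step that produces optimality cuts. A method may thus be assumed to know the family $\mathcal F$ of frequent sets.

**Remark 1.** In this setting $(n+1)^{2\log N}$ rate calls suffice, in contrast to Theorem 1. For two instances with counts $(e,d)$ and $(e',d')$, the function $ed'-e'd$ has the form in Lemma 2 with at most $N^2$ terms. If the instances share $\mathcal F$ and their rates differ on a frequent set, then the rates differ on a subset of size at most $2\log N$.

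### 5.1. A Two-Round Algorithm

**Theorem 4.** *If feasibility tests are free, $2\le n\le N$, and $N\ge4$, then $N^{O(\sqrt{\log n\log\log N})}$ count calls, made in two rounds, determine $e(C)$ and $d(C)$ for every frequent set $C$. In particular, they solve the MMRCP.*

Put $b=\lfloor\log(2N)\rfloor$, and let $t$ be a positive integer to be chosen later.

> **Algorithm 1: Two-Round Decomposition**
>
> 1. Call every frequent set of size at most $2t$.
> 2. Let $\mathcal V$ be the set of instances with at most $N$ patients that have frequent family $\mathcal F$ and agree with these answers. Let $\mathcal R$ be the set of all records that occur in them.
> 3. For $C\subseteq V$, define $\chi_C:\mathcal R\to\mathbb R$ by $\chi_C(D)=\mathbf 1[C\subseteq D]$. Choose a basis from $\{\chi_C:C\in\mathcal F,\ |C|\le b\}$ for the span of these functions, and call the corresponding sets.
> 4. Return the counts of any instance in $\mathcal V$ that agrees with all the answers.

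In each instance of $\mathcal V$, the counts $d(C)$ and $e(C)$ are sums of values of $\chi_C$. They therefore satisfy every linear relation among the functions $\chi_C$. So Step 3 determines the counts of all frequent sets of size at most $b$, and Lemma 3 determines the rest.

It remains to bound the size of the basis. The *rank* of a family of sets will mean the dimension of the span of its functions $\chi_A$. From now on, $\operatorname{den}$ and $d$ refer to the true instance. The next lemma uses the kernel of a moment matrix, a standard tool in polynomial optimization (Laurent 2009).

**Lemma 4.** *Let $\mathcal A$ be a family of sets of size at most $t$ such that $A\cup A'$ is frequent for all $A,A'\in\mathcal A$. Then $\mathcal A$ has rank at most $N$.*

*Proof.* Given $N+1$ members of $\mathcal A$, some non-trivial combination $p=\sum_Ac_A\chi_A$ vanishes on all records of the true instance. Hence
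$$0=\sum_{i\in P}p(D_i)^2=\sum_{A,A'}c_Ac_{A'}\,d(A\cup A').$$
Every count on the right was obtained in Step 1. The same sum of squares is therefore zero in every instance of $\mathcal V$, and $p$ vanishes on all of $\mathcal R$. □

Define the *slack* of a set $X$ as $s(X)=d(X)-\ell+1$. It is an integer that is at most $N$, and it is positive exactly when $X$ is frequent. Since $\operatorname{den}(B\cup A)$ and $\operatorname{den}(B\cup A')$ both lie in $\operatorname{den}(B)$,
$$s(B\cup A\cup A')\ge s(B\cup A)+s(B\cup A')-s(B).\tag{1}$$

We use two kinds of families. For a frequent set $B$, let
$$\mathcal A(B)=\{A:|A|\le t,\ s(B\cup A)>s(B)/2\}.$$
By (1), the union of any two members is frequent, so $\mathcal A(B)$ has rank at most $N$.

For frequent sets $B\subseteq B'$, put $\rho=(s(B')/s(B))^{1/9}$. If $\rho\le1/2$, let
$$\mathcal A(B,B')=\{A:|A|\le t,\ B'\cup A\in\mathcal F,\ s(B\cup A)\ge\rho\,s(B)\}.$$
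Unions of members of this family need not be frequent. We handle this by dependent random choice (Fox and Sudakov 2011).

**Lemma 5.** *The family $\mathcal A(B,B')$ has rank at most $16N^3$.*

*Proof.* Let $Y=\operatorname{den}(B)\setminus\operatorname{den}(B')$ and $\alpha=\rho/2$. Then $|Y|=(1-\rho^9)s(B)$, so $s(B)/2\le|Y|\le s(B)$. Also $\alpha\ge N^{-1/9}/2$.

Every member $A$ of the family satisfies
$$|\operatorname{den}(A)\cap Y|=s(B\cup A)-s(B'\cup A)\ge(\rho-\rho^9)s(B)\ge\alpha|Y|.\tag{2}$$
For two members, inequality (1) gives $s(B'\cup A\cup A')\ge2-s(B')$. Since $Y$ is disjoint from $\operatorname{den}(B')$,
$$s(A\cup A')\ge2-s(B')+|\operatorname{den}(A\cup A')\cap Y|.$$
Call the pair *bad* if $A\cup A'$ is not frequent. A bad pair therefore satisfies
$$|\operatorname{den}(A\cup A')\cap Y|<s(B')\le2\rho^9|Y|\le\alpha^4|Y|.\tag{3}$$

Take $k\ge2$ members whose functions are linearly independent. Let $r$ be the least positive integer with $\alpha^r\le k^{-1/2}$, so that $\alpha^r>\alpha k^{-1/2}$. Sample $r$ patients from $Y$ uniformly and independently. Keep those of the $k$ members that lie in all sampled records.

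By (2), the expected number kept is at least $k\alpha^r>\alpha\sqrt k$. By (3), the expected number of bad pairs kept is at most $k^2\alpha^{4r}/2\le1/2$. After deleting one member of each bad pair, some outcome leaves at least $\alpha\sqrt k-1/2$ members with no bad pair. Lemma 4 bounds this number by $N$. Hence $k\le(2N/\alpha)^2\le16N^3$. □

The next lemma shows that small sets $B$ and $B'$ are enough. Put $R=17\lceil\log\log N\rceil+18$.

**Lemma 6.** *Let a frequent set $C$ be a union of pieces of size at most $t$. Then all the pieces belong to a single family $\mathcal A(B)$ or $\mathcal A(B,B')$ whose defining sets have size at most $Rt$.*

*Proof.* Start from $B_0=\varnothing$. Obtain $B_{j+1}$ by adding to $B_j$ a piece that minimizes the resulting slack, allowing pieces to be chosen again. Every $B_j$ lies in $C$ and is frequent. Put $\rho_j=s(B_{j+1})/s(B_j)\in[1/N,1]$. By the greedy choice, every piece $A$ satisfies
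$$s(B_j\cup A)\ge\rho_j\,s(B_j).$$

Call $j$ *good* if $\rho_j>1/2$ or $s(B_{j+18})\le\rho_j^9s(B_j)$. If the first condition holds, all pieces lie in $\mathcal A(B_j)$. If only the second holds, the pair $(B_j,B_{j+18})$ has $\rho\le\rho_j\le1/2$, and all pieces lie in $\mathcal A(B_j,B_{j+18})$.

If $j$ is not good, then $\rho_j\rho_{j+1}\cdots\rho_{j+17}>\rho_j^9$. Some $i$ with $j<i\le j+17$ then has $\rho_i>\sqrt{\rho_j}$. Start at $j=0$ and repeat this step until a good index appears. After $k\ge1$ steps the ratio exceeds $N^{-2^{-k}}$, which is at least $1/2$ once $k=\lceil\log\log N\rceil$. So there is a good index $j$ with $j+18\le R$. □

*Proof of Theorem 4.* Write each frequent set $C$ of size at most $b$ as a union of $\lceil b/t\rceil$ pieces of size at most $t$, allowing empty pieces. Then $\chi_C$ is the product of the functions of the pieces.

By Lemma 6, the pieces lie in one of at most $2(n+1)^{2Rt}$ families, each of rank at most $16N^3$. Products of $\lceil b/t\rceil$ functions from one such family span a space of dimension at most $(16N^3)^{\lceil b/t\rceil}$. Algorithm 1 therefore makes at most
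$$(n+1)^{2t}+2(n+1)^{2Rt}(16N^3)^{\lceil b/t\rceil}$$
calls. Choosing $t=\big\lceil\log N/\sqrt{\log n\log\log N}\,\big\rceil$ gives the claimed bound. □

### 5.2. A Nearly Matching Lower Bound

Algorithm 1 gains its information from unions of alternative partial solutions. To limit that information, we build instances with many feasible solutions in which only small unions of this kind are frequent. The construction uses the line–point encoding familiar from low-degree testing (Rubinfeld and Sudan 1996).

**Theorem 5.** *Even if feasibility tests are free, every decomposition method needs $N^{\Omega(\sqrt{\log N})}$ count calls on some instance with at most $N$ patients and at most $N$ diseases.*

*Proof.* Let $q$ be a large prime and $\kappa=\lfloor q/8\rfloor$. Let $\mathbb K$ be an extension field of $\mathbb F_q$ with $2^q\le|\mathbb K|\le q2^q$. A key is a polynomial $f\in\mathbb K[X,Y]$ of total degree at most $\kappa$. There are
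$$|\mathbb K|^{(\kappa+1)(\kappa+2)/2}\ge2^{q^3/128}$$
keys.

*Diseases.* There is one group of diseases for each of the $q^2$ lines $L=\{(x,ax+c):x\in\mathbb F_q\}$, where $a,c\in\mathbb F_q$. The group consists of the pairs $(L,\varphi)$ with $\varphi\in\mathbb K[X]$ of degree at most $\kappa$. The *label* of $(L,\varphi)$ is $\varphi(a)$.

A key $f$ selects the disease $(L,f(X,aX+c))$ from each group. Let $C_f$ be the set of selected diseases. Its label in group $L$ is $k_L=f(a,a^2+c)$. The points $(a,a^2+c)$ cover $\mathbb F_q^2$ and $\kappa<q$, so these labels determine $f$.

We say that $C$ *reveals* $f$ if it meets every group and all its diseases in each group $L$ have label $k_L$. A set reveals at most one key. A group is *multiple* in $C$ if it contains at least two diseases of $C$.

*Control records.* For each point $p=(x,y)\in\mathbb F_q^2$ and each $v\in\mathbb K$, create a record that lacks $(L,\varphi)$ exactly when $p\in L$ and $\varphi(x)=v$. Let $\operatorname{cost}(C)$ be the number of these records that do not contain $C$. Then $\operatorname{cost}(C_f)=q^2$, since $C_f$ assigns exactly one value to each point.

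We claim that a set with $2q$ multiple groups has cost greater than $q^2$. In each of these groups choose two diseases of the set, and choose $q-\kappa$ points of the line at which their polynomials differ. Let $m_p$ be the number of times that point $p$ is chosen. Two lines share at most one point, so
$$\sum_pm_p=2q(q-\kappa),\qquad\sum_pm_p^2\le2q(q-\kappa)+2q(2q-1)\le6q^2.$$
By the Cauchy–Schwarz inequality, the number of distinct chosen points is at least
$$\tfrac23(q-\kappa)^2\ge\tfrac{49}{96}q^2>\tfrac12q^2.$$
Each contributes at least two to the cost, which proves the claim.

*Signal records.* Let $\mathbb M$ be a field of order $q|\mathbb K|$. Identify the possible labels with distinct non-zero elements of $\mathbb M$, and assign distinct elements $z_L\in\mathbb M$ to the groups.

Create one record for each triple $(\psi,J,\varepsilon)$. Here $\psi\in\mathbb M[Z]$ has degree less than $2q$, $J$ is a set of groups, and $\varepsilon$ assigns a bit to each group. The *mark* of group $L$ is
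$$\psi(z_L)+k_L\mathbf 1[L\in J].$$
If $\varepsilon_L=0$, the record contains exactly those diseases of group $L$ whose label equals the mark. If $\varepsilon_L=1$, it contains exactly the other diseases of the group. There are $H=|\mathbb M|^{2q}4^{q^2}$ signal records.

Suppose $C$ has at most $2q$ multiple groups. We show that the number of signal records containing $C$ does not depend on $f$. Choose a triple uniformly at random and condition on the marks. The groups are then independent. A group with one disease of $C$ contributes a factor $1/2$ to the probability of containment, whatever its mark. A multiple group contributes a factor that depends only on $C$ and its own mark. For each fixed $J$, the marks of any $2q$ groups are independent and uniform, by polynomial interpolation. So the probability of containment is the same for every key.

*Patients.* Take $H+1$ copies of each control record and one copy of each signal record. Give each copy two patients, and set
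$$\ell=2(H+1)(q^2|\mathbb K|-q^2).$$
The signal records contribute at most $2H$ patients to any count. Hence $C$ is frequent exactly when $\operatorname{cost}(C)\le q^2$, and feasibility tests do not depend on $f$. A frequent set has fewer than $2q$ multiple groups, so its count $d(C)$ does not depend on $f$ either.

In each pair of patients, one is expired and one survives. The only exceptions are the pairs belonging to the signal records $(0,J,0)$. In such a pair both patients are expired if $J$ is an even mask of the groups, and both survive if $J$ is odd.

The record $(0,J,0)$ contains the diseases with label $k_L$ in each group $L\in J$, and nothing else. By (M),
$$e(C)=d(C)/2+\mathbf 1[C\text{ reveals }f].$$
Every call therefore receives a default answer unless its set reveals $f$. The set $C_f$ is frequent and reveals $f$, so every optimal set must reveal $f$.

Control records account for more than half of the patients. Each disease is missing from only $q$ of the $q^2|\mathbb K|$ control records, so every Ochiai coefficient exceeds $1/6$. Lemma 1 now gives a lower bound of $2^{\Omega(q^3)}$ calls.

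The numbers of diseases and patients are both $2^{O(q^2)}$. By Bertrand's postulate, we may choose $q=\Theta(\sqrt{\log N})$ so that both are at most $N$. □

**Remark 2.** These results also bound the size of lossless summaries in itemset mining. Consider databases with at most $N$ transactions, at most $N$ items, and a given family of frequent sets. By Theorem 4, the supports of $N^{O(\sqrt{\log N\log\log N})}$ frequent sets determine the supports of all frequent sets.

Conversely, $N^{\Omega(\sqrt{\log N})}$ supports can be necessary. In the proof of Theorem 5, keep only the expired patients and halve $\ell$. Compare these databases with the one that has a single patient for each record copy, for any fixed key. All have the same frequent sets, and the database for $f$ differs from the comparison database exactly on the frequent sets that reveal $f$. A summary of the comparison database must therefore include such a set for every key.

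**Remark 3.** Theorems 2(b) and 4 may call sets that are not cliques. This freedom is needed when $G$ is an arbitrary input graph, as in the decision problems of Vaghfi Mohebbi et al. (2026). Take a complete multipartite graph with $b$ groups of $m$ diseases, and let $\ell=1$. Give each disease its own non-zero label, and let a key select one disease per group. Use only the signal records with $\psi=0$, with patients as above. Every clique is frequent and has no multiple group, so $2\cdot4^b$ patients hide $m^b$ keys. A method that calls only cliques thus needs $N^{\Omega(\log n)}$ count calls when $\log^2N\le n$.

## 6. Conclusion

We have determined, nearly tightly, how often a decomposition method for the MMRCP must consult the patient records. Mortality rates and feasibility answers force almost complete enumeration in the worst case. Separate counts reduce the number of calls to $N^{\Theta(\min\{\ell,\log n\})}$ in the range of Corollary 1. Once feasibility is known, the worst-case exponent for $n\le N$ falls to $(\log N)^{1/2+o(1)}$, and no method does better.

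These results have limitations. They concern exact optimization on worst-case instances, which need not resemble clinical data. The master problem remains NP-hard, and Algorithm 1 is not claimed to be computationally efficient. Our upper bounds use general inference from the answers, so they do not bound the number of linear cuts in the original variables. Our lower bounds do not apply to subproblems that return individual patient records.

Three questions remain open. The first is whether the factor $\sqrt{\log\log N}$ between the exponents of Theorems 4 and 5 can be removed. The second is whether the deductions of Algorithm 1 can be carried out in time polynomial in its number of calls, given a feasibility oracle. The third is how many count calls are needed when both the frequency threshold and the optimum may be approximated.
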